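# The Total Sensitivity of Stochastic Complexity in Reinforcement Learning and its Relation to Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often the typical set of empirical sequences can shrink and swell again while an agent steadily reduces its exploration. Our measure is the total variation of the stochastic complexity along the parameter of the action-selection strategy. For environments with $I$ states and fixed numbers of actions and rewards, its worst case is linear in $I$, up to a logarithm, for the $\epsilon$-greedy method, and is $I^{\Theta(\log I)}$ for the softmax method. The upper bounds need no assumption on mixing. The softmax lower bound holds with two actions and the exact optimal action values. We also determine the environments in which the stochastic complexity is always monotone, and show that the stationary distributions of log-linear policies with $d\le I^{1/3}$ parameters have worst-case metric entropy $\Theta(d\log^2 I)$. The main tool is a tight bound of $n^{O(\log n)}$ on the number of breakpoints of a parametric minimum arborescence on $n$ vertices.

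**Keywords:** reinforcement learning, Markov decision process, stochastic complexity, softmax method, parametric arborescence, metric entropy

## 1 Introduction

In reinforcement learning (RL) an agent commonly passes from exploration to exploitation by moving one parameter. It raises $\beta$ in the softmax method or lowers $\epsilon$ in the $\epsilon$-greedy method. We call either movement *cooling*. Iwata, Ikeda, and Sakai (2005) measured its effect by the stochastic complexity (SC), the exponential growth rate of the typical set of empirical sequences. Their Theorems 4.2 and 4.3 state that cooling lowers the SC and give the derivative, called the sensitivity.

The differentiation there keeps the stationary distribution fixed. Cooling also changes where the agent spends its time, however, and this can raise the SC. How much can the SC rise and fall during a single cooling? We call the integral of its absolute derivative the *total sensitivity* (TS). With $I$ states, the worst-case TS turns out to be nearly linear in $I$ for the $\epsilon$-greedy method and $I^{\Theta(\log I)}$ for the softmax method.

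Several earlier works come close to this question. Mattei and Loureiro (2026) gave a language model whose sequence entropy is not monotone in the temperature. The description of stationary distributions by dominant spanning trees goes back to Freidlin and Wentzell (1984). Floyd, Dinner, Murugan, and Vaikuntanathan (2024) used spanning trees to bound the turning points of a stationary probability when an input drives several edges with equal strength. That probability is a rational function of low degree, and our $\epsilon$-greedy bound is of the same kind. For the softmax method the action values are arbitrary reals, and counting terms gives only an exponential bound.

We obtain the true order from parametric optimization. Shortest paths with affine edge costs have $n^{\Theta(\log n)}$ breakpoints in the worst case (Gusfield, 1980; Carstensen, 1983; Mulmuley & Shah, 2001; Gajjar & Radhakrishnan, 2019), and our lower bounds start from this result. Our upper bounds need its analogue for arborescences. The best bound we can extract from earlier work is $n^{O(\log^2n)}$, by counting the comparisons in the parallel algorithm of Lovász (1985). We improve it to $n^{O(\log n)}$.

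Section 2 fixes the notation and Section 3 states the main theorems. Section 4 draws consequences for RL, and Section 5 concludes. Appendix A collects the auxiliary theorems, and Appendix B contains the proofs.

## 2 Preliminaries

We follow the notation of Iwata et al. (2005). There are states $s_1,\dots,s_I$, actions $a_1,\dots,a_J$ available in every state, and $K$ reward values, with $I,J\ge2$. The row $\mathbf P_{(ij)}=(p_{iji'k})_{i',k}$ of the matrix $\mathbf\Gamma^{\rm T}$ is the law of the next state and reward after $(s_i,a_j)$. Let $p_{iji'}=\sum_kp_{iji'k}$, and let $\nu$ be the least positive entry of $\mathbf\Gamma^{\rm T}$. We assume only that every state can be reached from every other by suitable actions.

A policy matrix $\mathbf\Gamma^\pi$ with positive rows $\mathbf P_{(i)}=(p_{ij})_j$ then has unique stationary distributions $\mathbf V=(v_i)$ and $\mathbf W=(w_{ij})$, where $w_{ij}=v_ip_{ij}$. The SC is

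$$\psi=\mathrm H(\mathbf\Gamma^\pi|\mathbf V)+\mathrm H(\mathbf\Gamma^{\rm T}|\mathbf W)=\sum_iv_i\mathrm H(\mathbf P_{(i)})+\sum_{i,j}w_{ij}\mathrm H(\mathbf P_{(ij)}).$$

The *regret* of a policy is the optimal average reward minus its average reward. Logarithms are natural unless marked, and the distance between two distributions is half their $\ell_1$ distance.

### 2.1 Total Sensitivity

Fix real action values $Q_{ij}$. The softmax method takes $p_{ij}\propto\exp(\beta Q_{ij})$ with $0\le\beta<\infty$. The $\epsilon$-greedy method takes $p_{ij}=\epsilon/J+(1-\epsilon)\mathbf 1[j=j^*(i)]$ with $0<\epsilon\le1$, where $j^*(i)$ is a fixed maximizer of $Q_{ij}$.

**Definition 2.1 (Total sensitivity and length)** *With $x$ running over the range of $\beta$ or of $\epsilon$, let*

$$\mathrm{TS}=\int\Big|\frac{d\psi}{dx}\Big|\,dx,\qquad \mathrm L=\frac12\int\Big\|\frac{d\mathbf W}{dx}\Big\|_1dx .$$

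Each $\mathrm H(\mathbf P_{(i)})$ is monotone in $x$ (Iwata et al., 2005, Appendices B.8 and B.9) and lies in $[0,\log J]$. Also $\psi=\sum w_{ij}\{\mathrm H(\mathbf P_{(i)})+\mathrm H(\mathbf P_{(ij)})\}$, where the term in braces lies in $[0,\log(IJK)]$. Since the derivatives of the $w_{ij}$ sum to zero, the product rule gives

$$\mathrm{TS}\le \mathrm L\log(IJK)+I\log J.\tag{1}$$

### 2.2 Configurations

A *configuration* $\omega$ consists of a root state $i_0$, a spanning tree directed toward $i_0$ with parent map $T$, and an action $j(i)$ for every state, including the root. Put

$$\mu(\omega)\propto\prod_ip_{ij(i)}\prod_{i\ne i_0}p_{i\,j(i)\,T(i)},\tag{2}$$

and discard configurations of weight zero. The number $N$ that remain is at most $(IJ)^I$.

The Markov chain tree theorem states that $v_i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of their transition probabilities (Freidlin & Wentzell, 1984, Chapter 6). Expanding these products shows that $\mathbf W$ is the law of $(i_0,j(i_0))$ under $\mu$.

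In the softmax method every configuration contains each partition function exactly once. These factors cancel, so $\mu$ is an exponential family in $\beta$ with statistic $\sum_iQ_{ij(i)}$. Hence

$$\frac{d\psi}{d\beta}=\sum_iv_i\frac{d\mathrm H(\mathbf P_{(i)})}{d\beta}+\operatorname{Cov}_\mu\Big(\mathrm H(\mathbf P_{(i_0)})+\mathrm H(\mathbf P_{(i_0j(i_0))}),\ \sum_iQ_{ij(i)}\Big).$$

The first term is equation (45) of Iwata et al. (2005). The second accounts for the movement of $\mathbf W$.

## 3 Total Sensitivity of Stochastic Complexity

We first identify the environments in which cooling always lowers the SC.

**Theorem 3.1 (Environments with monotone SC)** *Fix an environment.*

*(a) Cooling the $\epsilon$-greedy method never increases $\psi$, whatever $Q$ is, if and only if $\mathrm H(\mathbf\Gamma^{\rm T}|\mathbf W)$ is the same for all positive policies.*

*(b) Cooling the softmax method never increases $\psi$, whatever $Q$ is, if and only if neither $p_{iji'}$ nor $\mathrm H(\mathbf P_{(ij)})$ depends on $j$.*

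See Appendix B.5 for the proof. Thus monotonicity fails for some $Q$ in the softmax method as soon as the choice of action has any influence on the next state. The remaining theorems measure how badly it can fail.

**Theorem 3.2 (TS of the $\epsilon$-greedy method)** *For every environment and every $Q$,*

$$\mathrm L\le I,\qquad \mathrm{TS}\le I\log(IJ^2K).$$

*For given $I,J,K$, the suprema of $\mathrm L$ and $\mathrm{TS}$ are at least $I-1$ and $(I-1)\log K$, respectively.*

Appendix B.6 proves this. For the softmax method, define

$$B(I)=(I+1)^{20\lceil\log_2I\rceil}.$$

**Theorem 3.3 (Upper bound for the softmax method)** *For every environment and every $Q$,*

$$\mathrm L\le\min\big\{\,2I^3J\log(IJ)\,B(I),\ \ I\log(IJ/\nu)\,\big\}.\tag{3}$$

*In particular, by (1), $\mathrm{TS}\le I^{O(\log I)}$ for fixed $J$ and $K$, uniformly in the transition probabilities and action values.*

The proof is in Appendix B.7. The next theorem shows that the quasi-polynomial order is attained even after the action values have been learned exactly.

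**Theorem 3.4 (Lower bound for the softmax method)** *There is $c>0$ such that, for all large $I$ and every $\eta\in(0,1)$, some environment with at most $I$ states, two actions and rewards in $\{0,1\}$ has the following property. Let $Q$ be its optimal action-value function, for any discount factor. There are $\beta_1<\dots<\beta_m$ with $m\ge I^{c\log I}$ such that*

$$\psi<\eta\ \text{ at }\beta_k\text{ for odd }k,\qquad \mathrm H(\mathbf\Gamma^\pi|\mathbf V)>\log2-\eta\ \text{ at }\beta_k\text{ for even }k.$$

*Moreover, the regret at every odd-numbered point is less than $\eta$ times the regret at every even-numbered point.*

The construction is completed in Appendix B.8. In it, the entropy of the action is nonincreasing in every single state. Yet its stationary average crosses almost the whole range $[0,\log2]$ a superpolynomial number of times.

**Remark 3.1** *The environments of Theorem 3.4 contain extremely small transition probabilities. The second bound in (3) shows that this is unavoidable. In a deterministic environment, for example, $\mathrm L\le I\log(IJ)$.*

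## 4 The Role of Total Sensitivity in Reinforcement Learning

As in Iwata et al. (2005), the statements below concern stationary behavior at each value of the parameter.

### 4.1 Parameter Tuning and Return Maximization

Suppose that the agent tunes its parameter to reach a target SC. By Banach's indicatrix formula, the number of parameter values at which $\psi=y$, integrated over $y$, equals TS. For a target drawn uniformly from $[0,\log(IJK)]$, the $\epsilon$-greedy method therefore has at most $2I$ solutions on average. The softmax method can have $I^{\Omega(\log I)}$ solutions for every target in $(\eta,\log2-\eta)$.

Similarly, the total variation of the average reward is at most $\mathrm L$ times the range of the rewards. Theorem 3.4 shows that exact action values do not make the approach to the maximal return monotone. The regret can grow by an arbitrarily large factor $I^{\Omega(\log I)}$ times.

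### 4.2 Number of Distinguishable Policies

A *log-linear* policy has $p_{ij}\propto\exp\langle\boldsymbol\beta,\mathbf Q_{ij}\rangle$, with fixed features $\mathbf Q_{ij}\in\mathbb R^d$ and a parameter $\boldsymbol\beta\in\mathbb R^d$. Let $\mathcal N(\eta)$ be the largest number of parameters whose distributions $\mathbf W$ are pairwise more than $\eta$ apart.

**Theorem 4.1 (Metric entropy of log-linear policies)** *There are absolute constants $C,c>0$ with the following properties. For every environment, all features and $0<\eta<1$,*

$$\log\mathcal N(\eta)\le Cd\,\{\log^2I+\log(J/\eta)\}.$$

*For all large $I$ and $d\le I^{1/3}$, some environment with at most $I$ states and two actions has features for which $\log\mathcal N(1/5)\ge cd\log^2I$.*

See Appendix B.9 for the proof. A largest separated set is also an $\eta$-cover. Hence, for every reward function with values in $[0,1]$, it contains a policy within $\eta$ of the best in the class. No bound on the features, the parameter or the mixing time is needed. The upper bound also holds for discounted occupancy measures, uniformly in the discount factor, because these are stationary distributions of an environment with restarts.

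### 4.3 Stochastic Complexity and Parametric Complexity

The upper bounds rest on Theorem A.2, which shows that a minimum arborescence with affine costs has $n^{O(\log n)}$ breakpoints. The exponent has the right order, since a bound $n^{o(\log n)}$ inserted in the proof of Theorem 3.3 would contradict Theorem 3.4. In the language of Hrubeš and Yehudayoff (2021), the arborescence polytope has shadow complexity $2^{\Theta(\log^2n)}$. As we recall, they leave open whether it is exponential.

## 5 Conclusions

The SC is monotone for all action values only in the special environments of Theorem 3.1. In general its total variation under cooling is at most nearly linear in the number of states for the $\epsilon$-greedy method and at most quasi-polynomial for the softmax method, and both orders are attained. The same analysis gives the metric entropy of log-linear policies. We have not determined the constant in the exponent of $I^{\Theta(\log I)}$, and we have not counted turning points of arbitrarily small amplitude.

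## A Related Theorems

In the appendices $n$ denotes a number of vertices. We quote the following result (Carstensen, 1983; Mulmuley & Shah, 2001; Gajjar & Radhakrishnan, 2019, Theorem 1).

**Theorem A.1 (Parametric shortest paths)** *There is $c_0>0$ such that, for all large $n$, some acyclic digraph on $n$ vertices has edge costs $a_e+b_e\beta$ for which the least cost of a source–sink path has at least $n^{c_0\log n}$ linear pieces.*

The other results are proved in Appendix B.

**Lemma A.1 (Length under one dominant term)** *Let $\mu_\beta(\omega)\propto e^{-c_\omega(\beta)}$ on $N$ points, with each $c_\omega$ affine. If one point $\omega_0$ minimizes $c_\omega$ throughout an interval, then $\frac12\int\|d\mu_\beta/d\beta\|_1d\beta\le2\log N$ over that interval.*

Consider $n\ge3$ vertices, one of them a root $o$, with all edges $(u,v)$ such that $u\ne o$ and $v\ne u$. An *arborescence* chooses one edge out of each $u\neq o$ and contains no cycle. A *cell decomposition* of a set is a finite family of disjoint open convex subsets whose closures cover it.

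**Theorem A.2 (Parametric arborescences)** *Let the edge costs be affine in $\boldsymbol\beta\in\mathbb R^d$. Then $\mathbb R^d$ has a decomposition into at most $n^{20d\lceil\log_2(n-1)\rceil}$ cells, on each of which every arborescence $T$ has cost*

$$c(T)=\tau(\boldsymbol\beta)+\sum_{l=1}^qz_l(T)\,y_l(\boldsymbol\beta).\tag{4}$$

*Here $q\le2n^2$, the functions $\tau$ and $y_l$ are affine, $y_l\ge0$ on the cell, and the numbers $z_l(T)\in\{0,\dots,n\}$ are constant on the cell. One arborescence has cost $\tau$ throughout the cell.*

**Lemma A.2 (Cells for log-linear policies)** *Let $\kappa_1=I^2J$ and $\kappa_d=(I^2J)^{2d}$ for $d\ge2$. Every bounded open box in $\mathbb R^d$ has a decomposition into at most $\kappa_dB(I)^d$ cells, on each of which*

$$\mu_{\boldsymbol\beta}(\omega)\propto\exp\Big\{-\sum_{l=1}^qz_l(\omega)\,y_l(\boldsymbol\beta)\Big\}.\tag{5}$$

*Here $q\le2(I+1)^2+I^2J$, the $y_l$ are affine and nonnegative on the cell, and $z_l(\omega)\in\{0,\dots,I+1\}$. The exponent vanishes throughout the cell for some configuration.*

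**Lemma A.3 (Stationary distributions that display parities)** *Let an acyclic digraph have $E$ edges, with costs $a_e+\langle\mathbf b_e,\boldsymbol\beta\rangle$, where $a_e>0$ and $\mathbf b_e\in[0,\infty)^d$. Suppose that at each of finitely many points $\boldsymbol\beta_k\in(0,\infty)^d$ there is a unique shortest source–sink path $P_k$. Given edge sets $F_1,\dots,F_R$, put $\sigma_r(k)=|P_k\cap F_r|\bmod2$.*

*There are environments and features, indexed by a large number $M$, with two actions and a common set of at most $4R(E+1)$ states. These include distinct states $h_{r,0},h_{r,1}$ for $1\le r\le R$. As $M\to\infty$, the distribution $\mathbf V$ at $\boldsymbol\beta_k$ tends to the uniform distribution on $\{h_{r,\sigma_r(k)}:1\le r\le R\}$.*

## B Proofs

### B.1 Proof of Lemma A.1

Let $e_\omega=\exp(c_{\omega_0}-c_\omega)\le1$, and let $b_\omega$ be its constant logarithmic derivative. Then $\mu'(\omega)=\mu(\omega)(b_\omega-\mathrm E_\mu b)$, so

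$$\tfrac12\|\mu'\|_1\le\mathrm E_\mu|b|.\tag{6}$$

Put $Z_\pm=1+\sum_{\omega:\pm b_\omega>0}e_\omega$. Since $1\le Z_\pm\le\sum_\omega e_\omega\le N$, we have $\mathrm E_\mu|b|\le(\log Z_+)'-(\log Z_-)'$. The integral of the right side is at most $2\log N$. ∎

### B.2 Proof of Theorem A.2

We describe a procedure for fixed costs and then count its possible runs. Lowering costs on nested sets is the method of Edmonds (1967), and growing many balls at once follows Lovász (1985). The halving of paths is as in Gusfield's bound, and counting rounds of comparisons is as in Mulmuley (1999). The additional idea is to cap the size of the balls, so that a single update of a table of distances suffices at each stage.

**Notation.** To *lower* a nonempty set $X\not\ni o$ by $y$ is to subtract $y$ from the cost of every edge leaving $X$. This reduces the cost of an arborescence $T$ by

$$y+z_X(T)\,y,\qquad z_X(T)=\#\{\text{edges of }T\text{ leaving }X\}-1\ge0.\tag{7}$$

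For nonnegative costs $c$, let $\operatorname{dist}$ be the shortest-path distance. A *zero edge* or *zero path* has cost zero. A *block* is a strongly connected component of the graph of zero edges. A *trap* is a block other than $\{o\}$ that no zero edge leaves. Every vertex has a zero path to a trap or to $o$. A walk is *$m$-light* if the distinct blocks containing its vertices, the final position excepted, have total size at most $m$.

At the start of stage $m=1,2,4,\dots$ we hold costs $c\ge0$ and a table $\Lambda$ satisfying two conditions.

1. Every trap has more than $m$ vertices.
2. $\Lambda(u,v)\ge\operatorname{dist}(u,v)$, and $\Lambda(u,v)$ is at most the cost of every $m$-light walk from $u$ to $v$.

We always set $\Lambda(u,u)=0$ and $\Lambda(o,v)=\infty$ for $v\ne o$. Infinite terms are omitted from minima.

To begin, lower each $\{u\}$, $u\ne o$, by $\min_vc(u,v)$. This amount may be negative, which is harmless because $z_{\{u\}}=0$. Set $\Lambda(u,v)=c(u,v)$ on edges. Both conditions hold for $m=1$.

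**Update of the costs.** For each trap $C$ with $|C|\le2m$, let $X_t=\{v:\operatorname{dist}(C,v)\le t\}$. Let $r_C$ be the least $t$ for which $X_t$ has more than $2m$ vertices, contains $o$, or meets another trap. Since $X_0=C$, we have $0<r_C<\infty$. Let $0=t_0<\dots<t_p=r_C$ be the values of $\operatorname{dist}(C,\cdot)$ up to $r_C$, and put $U_C=X_{t_{p-1}}$.

Every $X_t$ is closed under following zero edges. So for $t<r_C$, each vertex of $X_t$ has a zero path to $C$ inside $X_t$, and has no zero path to another trap. In particular the sets $U_C$ are disjoint.

Lower $X_{t_a}$ by $t_{a+1}-t_a$ for every $a<p$, simultaneously for all these traps, and call the new costs $c'$. Only edges $(u,v)$ with $u$ in some $U_C$ can change. Such an edge loses

$$\big(\min\{\operatorname{dist}(C,v),r_C\}-\operatorname{dist}(C,u)\big)_+\le c(u,v).$$

Thus $0\le c'\le c$, and every shortest path from $C$ to a vertex of $X_{r_C}$ becomes a zero path. Each lowered set is therefore strongly connected by the zero edges of $c'$ inside it.

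We check condition 1 for $2m$. A new trap is closed under old zero edges and avoids $o$, so it contains an old trap $C$. If $|C|\le2m$, it also contains $X_{r_C}$. This set then avoids $o$, so it has more than $2m$ vertices or contains two old traps. In every case the new trap has more than $2m$ vertices.

**Update of the table.** For $u\ne o$ and $v\ne u$, put

$$\Lambda'(u,v)=\min\{\Lambda(u,x)+c'(y,z)+\Lambda(z,v)\},\tag{8}$$

over all edges $(y,z)$ and all $x$ in the new block of $y$. Distances have not increased, and $x$ has a new zero path to $y$. So $\Lambda'$ is at least the new distance.

Each $U_C$ lies in a new block of more than $m$ vertices. A new block with at most $m$ vertices therefore avoids every $U_C$. The edges out of its vertices have kept their costs, and it is an old block.

Take a walk from $u$ to $v$ that is $2m$-light for the new blocks. Ignoring its final position, suppose that it leaves a block and later returns. Replace the part in between by a zero path inside that block. This neither raises the cost nor adds a block. We may thus assume that the walk visits distinct blocks $Y_1,\dots,Y_s$ in turn and then steps to $v$.

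Let $a$ be the first index with $|Y_1|+\dots+|Y_a|>m$, or $a=s$ if there is none. The blocks before $Y_a$ have total size at most $m$, and so do those after it. Let $x$ and $y$ be the first and last vertices of the visit to $Y_a$, and let $z$ follow $y$. By the observation on small blocks, the parts from $u$ to $x$ and from $z$ to $v$ are $m$-light for the old blocks and have unchanged costs. So (8) is at most the cost of the walk. This proves condition 2 for $2m$.

**Reading the balls from the table.** For a trap $C$ with $|C|\le2m$, define

$$\delta_C(v)=\min\{c(y,z)+\Lambda(z,w)\},\tag{9}$$

over edges $(y,z)$ with $y\in C$ and vertices $w$ having a zero path to $v$. Then $\delta_C(v)\ge\operatorname{dist}(C,v)$. We claim equality whenever $\operatorname{dist}(C,v)\le r_C$.

For $v\in C$, take a zero edge $(y,z)$ in $C$ and $w=z$. Otherwise take a shortest path to $v$ that leaves $C$ by its first edge $(y,z)$ and never returns. Let $w$ be its first vertex with $\operatorname{dist}(C,w)=\operatorname{dist}(C,v)$. The path is zero after $w$. Its vertices from $z$ up to, but excluding, $w$ lie in $U_C\setminus C$, which is a union of blocks with fewer than $m$ vertices in all. That part is $m$-light, and the claim follows from condition 2.

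Consequently $X_t=\{v:\delta_C(v)\le t\}$ for $t\le r_C$. The update of the costs can thus be computed from (9).

**The identity (4).** After $\lceil\log_2(n-1)\rceil$ stages, condition 1 leaves no trap, so an arborescence of zero edges exists. Let $\tau$ be the sum of all the amounts of lowering. Let the $y_l$ be the final edge costs and the amounts used after the initial step. Each stage lowers at most $n$ sets, so $q\le2n^2$, and (7) gives (4).

Any two lowered sets are nested or disjoint. Within a stage this holds by construction. Across stages it holds because an earlier set lies inside a later block, while a later set is a union of such blocks.

Take an arborescence of zero edges and treat the lowered sets $X$ in order of decreasing size. Choose $u\in X$ with the fewest tree edges to $o$. Replace the edges out of $X\setminus\{u\}$ by a tree of zero edges inside $X$ directed toward $u$. The result is an arborescence that leaves $X$ once, and no set treated earlier gains a leaving edge. At the end every $z_X$ vanishes, so the original cost of this arborescence is $\tau$.

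**Counting cells.** An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(h+1)^d$ regions. So the order of $k$ affine functions, including identities among them, can be fixed by cutting a cell into at most $k^{2d}$ cells. Also, an affine function that is nonnegative on an open cell is either positive throughout or identically zero. Hence the zero edges and the blocks are constant on any cell where the current costs are affine.

Ordering the initial costs gives at most $n^{4d}$ cells. In each stage we first order the at most $n^3$ functions in (9). This fixes the lowered sets and makes their amounts, and hence $c'$, affine. We then order the at most $n^5$ functions in (8), which makes $\Lambda'$ affine. A stage multiplies the number of cells by at most $n^{16d}$, and the stated bound follows. On a final cell the lowered sets and zero edges are constant, so the same arborescence has cost $\tau$ throughout. ∎

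### B.3 Proof of Lemma A.2

Add a root $o$ to the states and let $A$ be a large constant. Form a multigraph with the following edges.

- For $i'\ne i$ and each $j$ with $p_{iji'}>0$, there is an edge $(i,i')$ of cost $-\log p_{iji'}-\langle\boldsymbol\beta,\mathbf Q_{ij}\rangle$.
- For each $i$ and $j$, there is an edge $(i,o)$ of cost $A-\langle\boldsymbol\beta,\mathbf Q_{ij}\rangle$.
- Each ordered pair of distinct states that has no edge so far receives one of cost $A$.

Every arborescence has an edge into $o$. The configurations are precisely the arborescences whose cost contains $A$ only once, and (2) reads $\mu(\omega)\propto e^{-c(\omega)}$. For large $A$, every minimum arborescence at every point of the box is a configuration.

There are $I^2$ classes of at most $J$ parallel edges. Cut the box so that a cheapest edge of each class is constant on each cell. Ordering all the costs gives at most $(I^2J)^{2d}$ cells. When $d=1$, each class has at most $J-1$ breakpoints, so $I^2J$ cells suffice.

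On each cell apply Theorem A.2, with $n=I+1$, to the cheapest edges. Add to the $y_l$ the excess cost of each edge over the cheapest in its class. This gives (5). ∎

### B.4 Proof of Lemma A.3

For each $r$ and $\sigma\in\{0,1\}$, form a digraph $G_{r,\sigma}$ on pairs $(u,x)$ with $x\in\{0,1\}$. An original edge $e=(u,v)$ gives edges of the same cost from $(u,x)$ to $(v,\,x+\mathbf1[e\in F_r]\bmod2)$. The source is the original source with $x=0$, and the sink is the original sink with $x=\sigma$. Add a direct source–sink edge of large constant cost, and delete all edges on no source–sink path.

This digraph has at most $2E+1$ edges. Let $f_{r,\sigma}$ be its least path cost. At $\boldsymbol\beta_k$, this is strictly smaller for $\sigma=\sigma_r(k)$ than for the other value of $\sigma$.

The states are the *hubs* $h_{r,\sigma}$ and the edges of all the $G_{r,\sigma}$. At the hub $h_{r,1-\sigma}$ the action has no effect, and the features may be arbitrary. The state moves as follows.

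- With probability $1/M$ it moves to a uniformly chosen edge out of the source of $G_{r,\sigma}$.
- With probability $\xi=e^{-M^2}$ it moves to $h_{r+1,0}$, where $r$ is cyclic.
- Otherwise it stays.

At an edge $e$ of $G_{r,\sigma}$, the features are $\mathbf Q_{e1}=0$ and $\mathbf Q_{e2}=-M\mathbf b_e$. Action $a_1$ returns to $h_{r,1-\sigma}$. Action $a_2$ *passes* with probability $e^{-Ma_e}$ and otherwise also returns there. Passing leads to a uniformly chosen edge out of the head of $e$, or to $h_{r,\sigma}$ if the head is the sink. Every state is reachable from every other.

At $\boldsymbol\beta_k$, the probability of passing $e$ is $\exp\{-M(a_e+\langle\mathbf b_e,\boldsymbol\beta_k\rangle)\}$ times a factor in $[1/2,1]$. Summing over paths, an excursion into $G_{r,\sigma}$ reaches $h_{r,\sigma}$ with probability $q_{r,\sigma}=\Theta(e^{-Mf_{r,\sigma}})$, with constants independent of $M$. Excursions have bounded length and start with probability $1/M$, so the hubs carry stationary mass $1-O(1/M)$.

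Consider the chain observed only at hubs. Balance of the flow from $r$ to $r+1$ shows that $v(h_{r,0})+v(h_{r,1})$ does not depend on $r$. Balance at $h_{r,1}$ gives

$$\frac{v(h_{r,1})}{v(h_{r,0})}=\frac{q_{r,1}}{q_{r,0}+M\xi}.$$

This tends to infinity if $\sigma_r(k)=1$ and to zero otherwise. ∎

### B.5 Proof of Theorem 3.1

The conditions are sufficient. In (a), $\mathrm H(\mathbf P_{(i)})$ is the same increasing function of $\epsilon$ for all $i$. In (b), $\mathbf V$ and $\mathrm H(\mathbf\Gamma^{\rm T}|\mathbf W)$ are constant, and each $\mathrm H(\mathbf P_{(i)})$ is nonincreasing in $\beta$.

For necessity, mark the quantities of the uniform policy by a superscript $0$, and let $g=\mathrm H(\mathbf\Gamma^{\rm T}|\mathbf W^0)$. The Poisson equation of that policy provides numbers $b_i$ such that

$$A_{ij}=\mathrm H(\mathbf P_{(ij)})-g+\sum_{i'}p_{iji'}b_{i'}-b_i$$

satisfies $\sum_jA_{ij}=0$ for every $i$. By stationarity, $\mathrm H(\mathbf\Gamma^{\rm T}|\mathbf W)=g+\sum w_{ij}A_{ij}$ for every policy. Hence

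$$\psi-\psi^0=\sum_{i,j}w_{ij}A_{ij}-F,\qquad F=\sum_iv_i\{\log J-\mathrm H(\mathbf P_{(i)})\}.\tag{10}$$

Both coolings start at the uniform policy, where $F$ vanishes to second order. Take $Q=A$. To first order, (10) equals $(1-\epsilon)\sum_iv_i^0\max_jA_{ij}$ for the $\epsilon$-greedy method and $(\beta/J)\sum_{i,j}v_i^0A_{ij}^2$ for the softmax method. Monotonicity forces $A=0$ in both cases. This proves (a). In (b) it shows that $F$ is nondecreasing in $\beta$ for every $Q$.

Fix $k$. Let $m_i^{(k)}$ be the mean time to hit $s_k$ from $s_i$ under the uniform policy, with $m^{(k)}_k=0$, and put

$$x_{ij}=1+\sum_{i'}p_{iji'}m^{(k)}_{i'}-m^{(k)}_i .$$

Then $\sum_jx_{ij}=0$ for $i\ne k$, $x_{kj}\ge1$, and $\sum w_{ij}x_{ij}=1$ for every stationary $\mathbf W$.

Take $Q_{ij}=x_{ij}$ for $i\ne k$. In state $s_k$, let $Q_{kj_0}\to\infty$ for one action $a_{j_0}$, keeping the other values fixed. For $\beta>0$ the policies converge to one that always takes $a_{j_0}$ in $s_k$. Since $s_k$ remains reachable from every state, the stationary distribution remains unique and continuous in the policy. So $F$ is nondecreasing along the limiting curve, which we extend continuously to $\beta=0$. On this curve,

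$$F=v_k\log J+O(\beta^2),\qquad v_kx_{kj_0}=1-\frac\beta J\sum_{i\ne k}v_i(0)\sum_jx_{ij}^2+o(\beta).$$

Thus $x_{ij}=0$ whenever $i\ne k$ and $v_i(0)>0$. For any given $i\ne k$, we obtain $v_i(0)>0$ by letting $a_{j_0}$ start a simple path from $s_k$ to $s_i$.

It follows that the vector $(p_{iji'}-p_{ij'i'})_{i'}$ is orthogonal to $\mathbf 1$ and to every $m^{(k)}$ with $k\ne i$. These $I$ vectors are independent. Indeed, if $P^0$ is the state transition matrix of the uniform policy and $\mathbf e_k$ is a unit vector, then

$$(\mathrm{Id}-P^0)m^{(k)}=\mathbf 1-\mathbf e_k/v_k^0 .$$

Apply $\mathrm{Id}-P^0$ to a relation $\alpha\mathbf1+\sum_{k\ne i}\alpha_km^{(k)}=0$. Coordinate $i$ gives $\sum\alpha_k=0$, coordinate $k$ then gives $\alpha_k=0$, and so $\alpha=0$.

Therefore $p_{iji'}$ does not depend on $j$. Since $A=0$, neither does $\mathrm H(\mathbf P_{(ij)})$. ∎

### B.6 Proof of Theorem 3.2

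In (2), expand each policy probability into its exploring part $\epsilon/J$ and its greedy part. Let $X\in\{0,\dots,I\}$ count the exploring factors in a term. Given $X$, the law of the configuration does not depend on $\epsilon$. Moreover $\Pr(X=k)\propto c_k\{\epsilon/(1-\epsilon)\}^k$ for constants $c_k\ge0$, so each $\Pr(X\ge k)$ is nondecreasing in $\epsilon$. Hence

$$\frac12\Big\|\frac{d\mathbf W}{d\epsilon}\Big\|_1\le\frac12\sum_{k=0}^I\Big|\frac d{d\epsilon}\Pr(X=k)\Big|\le\sum_{k=1}^I\frac d{d\epsilon}\Pr(X\ge k).$$

Integration gives $\mathrm L\le I$, and (1) gives the bound on TS.

For the lower bounds, let $\delta>0$ be small. From $s_i$ with $i>1$, every action leads to $s_{i-1}$ with probability $\delta^{2(I-i)+3}/2$. From $s_i$ with $i<I$, every nongreedy action leads to $s_{i+1}$ with probability $1/2$. Otherwise the state stays. Independently, the reward is uniform on $K$ values in even states and constant in odd states.

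With $y=\epsilon(1-1/J)$, detailed balance gives $v_{i+1}/v_i=y\,\delta^{-2(I-i)-1}$. At $y=\delta^{2(I-k)+2}$ this ratio is $\delta^{2(i-k)+1}$. As $\delta\to0$, the distribution $\mathbf V$ concentrates on $s_k$, and $\psi$ tends to $\log K$ for even $k$ and to zero for odd $k$. Taking $k=1,\dots,I$ proves both lower bounds. ∎

### B.7 Proof of Theorem 3.3

Since $\mathbf W$ is a marginal of $\mu$, it suffices to bound the length of $\mu$. By Lemma A.2, any bounded interval splits into at most $I^2JB(I)$ intervals on which Lemma A.1 applies. Each contributes at most $2\log N\le2I\log(IJ)$. Letting the interval grow gives the first bound in (3).

For the second, let $\omega_0$ maximize $\sum_iQ_{ij(i)}$, and put $Z=1/\mu(\omega_0)\ge1$. Inequality (6) holds for any reference point $\omega_0$, and now all $b_\omega\le0$. Thus $\frac12\|\mu'\|_1\le-(\log Z)'$. By (2), $Z(0)\le N\nu^{-(I-1)}$, so $\mathrm L\le I\log(IJ/\nu)$. ∎

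### B.8 Proof of Theorem 3.4

We first normalize the digraph of Theorem A.1. Choose points $\beta_1<\dots<\beta_\ell$ interior to different pieces, with $\ell\ge n^{c_0\log n}$, and translate the parameter to make them positive. After a small generic perturbation of the $a_e$, the shortest paths $P_k$ at these points are unique and distinct. Number the vertices in topological order and add $A(1+\beta)(v-u)$ to the cost of each edge $(u,v)$. This changes all source–sink paths equally, and for large $A$ it makes every $a_e$ and $b_e$ positive.

For a uniformly random edge set $F_1$, the parities of two distinct paths differ with probability $1/2$. So for some $F_1$, the sequence $\sigma_1(k)$ changes at least $(\ell-1)/2$ times. Keep a subsequence of $m\ge(\ell-1)/2$ points on which it reads $0,1,0,1,\dots$.

Use the environment of Appendix B.4 with $d=R=1$. It has at most $4(n^2+1)$ states, so we may take $n$ of order $\sqrt I$ and obtain $m\ge I^{c\log I}$. At both hubs, give $a_1$ the value zero. Give $a_2$ the value $-M$ at $h_{1,0}$ and $-\Delta$ at $h_{1,1}$. Here $\Delta>0$ is fixed and so small that the action entropy at $h_{1,1}$ exceeds $\log2-\eta/2$ at all the chosen points.

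Let the reward be independent of the next state and Bernoulli with mean $1+Q_{ij}/M^2$. This lies in $[0,1]$ for large $M$. Action $a_1$ always earns one, so for discount factor $\gamma$ the optimal action values are

$$Q^*_{ij}=\frac1{1-\gamma}+\frac{Q_{ij}}{M^2}.$$

The softmax policy for $Q^*$ at $M^2\beta_k$ is thus the softmax policy for $Q$ at $\beta_k$. Its regret is $M^{-2}\sum w_{ij}|Q_{ij}|$.

Let $M\to\infty$. For odd $k$, $\mathbf V$ concentrates on $h_{1,0}$, where the entropies of the action, next state and reward all tend to zero. Hence $\psi\to0$. For even $k$, it concentrates on $h_{1,1}$, so $\mathrm H(\mathbf\Gamma^\pi|\mathbf V)>\log2-\eta$ for large $M$.

Finally, $Mbe^{-Mb\beta_k}\to0$ for every $b\ge0$. Therefore $\sum w_{ij}|Q_{ij}|$ tends to zero for odd $k$ and to $\Delta/(1+e^{\beta_k\Delta})>0$ for even $k$. For large $M$, the points $M^2\beta_k$ have all the stated properties. ∎

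### B.9 Proof of Theorem 4.1

**Upper bound.** A finite set of parameters lies in a bounded open box. Decompose the box by Lemma A.2. In each cell, put

$$Y=\log(4N/\eta),\qquad h=\frac{\eta}{4q(I+1)},$$

and cut by the hyperplanes $y_l=kh$, for nonconstant $y_l$ and $1\le k\le\lceil Y/h\rceil$. There are $(IJ/\eta)^{O(1)}$ hyperplanes, hence $(IJ/\eta)^{O(d)}$ subcells. On a subcell, each $y_l$ is at least $Y$ throughout or varies by at most $h$.

Call $\omega$ *negligible* if $z_l(\omega)\ge1$ for some $y_l$ of the first kind. One weight in (5) equals one, so the negligible configurations have total probability at most $Ne^{-Y}=\eta/4$. Between two points of the subcell, every other weight changes by a factor between $e^{-\eta/4}$ and $e^{\eta/4}$. The two laws conditioned on not being negligible are therefore within $1-e^{-\eta/2}\le\eta/2$ of each other.

Thus the two laws $\mu$, and their marginals $\mathbf W$, are within $\eta$. By continuity this also holds on the closure of the subcell. We conclude that

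$$\mathcal N(\eta)\le\kappa_dB(I)^d(IJ/\eta)^{O(d)},$$

which is the upper bound.

**Lower bound.** Join $d$ copies of the normalized digraph of Appendix B.8 in series, each with its own coordinate of $\boldsymbol\beta$. At the $\ell^d$ points of $\{\beta_1,\dots,\beta_\ell\}^d$, the shortest paths are unique and distinct.

Choose $R=\lceil16d\log\ell\rceil$ independent uniform edge sets. By Hoeffding's inequality, two given paths differ in fewer than $R/4$ parities with probability at most $e^{-R/8}\le\ell^{-2d}$. Some choice therefore makes every pair differ in at least $R/4$ parities. By Lemma A.3, for large $M$ the $\ell^d$ distributions $\mathbf V$, and hence the distributions $\mathbf W$, are pairwise more than $1/5$ apart.

Since $\ell\le2^n$, the number of states is at most $4R(dn^2+1)\le128d^2n^3$. This is at most $I$ when $d\le I^{1/3}$ and $n=\lfloor I^{1/9}/6\rfloor$. Hence $\log\mathcal N(1/5)\ge d\log\ell\ge cd\log^2I$. ∎
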